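\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\ran}{ran}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\calL}{\mathcal L}
\newcommand{\calM}{\mathcal M}
\newcommand{\calN}{\mathcal N}
\newcommand{\Pc}{P_{\mathrm{cond}}}

\title{\bf Size-Free Stability of Tangent-Linearized\\ Gaussian Inference under Polynomial Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constrained estimators condition a Gaussian belief on a tangent space in place of the constraint manifold. Known error bounds for this step require curvature and reach, and they deteriorate as the problem grows. We show that for polynomial constraints the average error obeys bounds that are independent of the geometry, the coefficients and the ambient dimension. Suppose that $k$ polynomials of degree $m$ are observed at the true state, and that the belief is narrower than the distribution of that state by a factor $\sigma$. The mean squared Mahalanobis $W_2$ error along the tangent space is then $O(km\sigma)$. The full error about the conditional mean, integrated over all octaves of $\sigma\le1/m$, is $O(k\log m)$, which is optimal in $k$. At each individual scale, the retracted tangent Gaussian has total-variation error $O(k^{5/2}m\sigma\log(1/\sigma))$. On trajectories and planar factor graphs, the Gaussian built at the constrained least-squares solution has a per-variable error that vanishes with $\sigma$, uniformly in the number of variables.
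\end{abstract}

\section{Introduction}
Rigidity, range, contact and closure conditions in robotics are commonly written as polynomial equations, and one estimation problem may contain thousands of them. Constrained smoothers return a point on the resulting manifold~\cite{incopt}. Guo, Forbes and Barfoot~\cite{guo} attach a covariance to that point by conditioning on the tangent space and then retracting.

Seo, Lee and Sim~\cite{seo} bounded the $W_2$ error of this workflow by a curvature term and a tail term, and proposed the ratio of standard deviation to reach as a diagnostic. Their tail estimate for marginalization needs $\sqrt{n\|\Sigma\|_{\mathrm{op}}}$ to be smaller than the reach. Their conditioning bound contains $\|\Sigma^{-1}\|$ and the unknown mass of the exact law outside the chart. They leave open whether errors compound across coupled variables and long horizons.

Other available tools do not settle this. General Gaussians conditioned on nonlinear observations are studied in~\cite{chen}. High-dimensional Laplace expansions~\cite{katsevich} and regularity estimates for polynomial images~\cite{kosov} require derivative or nondegeneracy bounds. Lower bounds on the reach of a variety depend on condition numbers or bit sizes, or assume random coefficients~\cite{bcl,lavalle}. Closest in spirit are the results of Kane~\cite{kane11,kane14}, O'Donnell, Servedio and Tan~\cite{ost}, and Kelley and Meka~\cite{km}, which show that an arbitrary polynomial varies slowly near a typical Gaussian point. Applying them to each constraint is not enough, because solving a system amplifies errors without bound. For $f=(x_1,\,x_2+ax_1^2)$, linearizing both equations over a distance $\sigma$ misplaces $x_2$ by about $a\sigma^2$, and $a$ is arbitrary. We therefore ask: \textbf{is tangent linearization reliable for large, coupled and ill-conditioned systems about whose geometry nothing is known?}

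For a worst-case mean it is not (Section~\ref{sec:ex}). In the manner of smoothed analysis~\cite{st}, we keep the polynomials worst-case and average over the mean of the belief and the observed constraint values. The only small parameter is the width $\sigma$ of the belief relative to the overall spread of the state. We prove three results for $k$ constraints of degree $m$.
\begin{itemize}[leftmargin=*,nosep]
\item For every system, the squared $W_2$ error per constraint is $O(m\sigma)$ in the tangent directions. The full error per constraint, about the conditional mean, exceeds $\varepsilon$ on only $O(\varepsilon^{-1}\log m)$ octaves of $\sigma$ (Theorem~\ref{thm:w2}). No sparsity is assumed.
\item Once $\sigma$ is inverse polynomial in $k$ and $m$, one chart is accurate in total variation, also for surface-measure conditioning (Theorem~\ref{thm:tv}). The reason is that level sets have inverse-polynomial local reach at typical points (Theorem~\ref{thm:reach}).
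\item On factor graphs with small separators, the construction of~\cite{guo} approximates both conditioning and projection marginalization at every small scale, uniformly in the horizon (Theorem~\ref{thm:graph}).
\end{itemize}

\section{Preliminaries}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor, $B(x,r)$ for a closed ball, and $\gamma_n:=\calN(0,I_n)$. The letters $C,c$ denote positive absolute constants.

\paragraph{Standard tools}
For a vector field $a$, let $\delta(a):=\langle z,a\rangle-\operatorname{div}a$. Under $\gamma_n$, for smooth $\phi$ and $a$ which with their derivatives have polynomial growth~\cite{bogachev},
\begin{equation}\label{eq:gauss}
\E[\phi\,\delta(a)]=\E\langle\nabla\phi,a\rangle,\qquad
\E\,\delta(a)^2\le\E\|a\|^2+\E\|Da\|^2,\qquad
\operatorname{Var}\phi\le\E\|\nabla\phi\|^2 .
\end{equation}
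We also use the following facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*,nosep]
\item If a weakly continuous curve of laws $\nu_t$ with finite second moments solves $\partial_t\nu_t+\operatorname{div}(v_t\nu_t)=0$, its endpoints are at $W_2$ distance at most $\int\|v_t\|_{L^2(\nu_t)}dt$~\cite[Thm.~8.3.1]{ags}.
\item If $\E\|X\|^2<\infty$ and $Y_s=\sqrt s\,X+G$ with an independent $G\sim\gamma_n$, then $\frac{d}{ds}I(X;Y_s)=\frac12\E\|X-\E[X|Y_s]\|^2$, where $I$ is mutual information~\cite{gsv}.
\item The number of nondegenerate solutions of a square polynomial system is at most the product of the degrees (B\'ezout). If $p$ is a nonzero polynomial map, then $\log\|p\|\in L^2(\gamma_n)$.
\end{enumerate}

\paragraph{Polynomial constraints}
Throughout, $f:\R^n\to\R^k$ is polynomial of degree at most $m$, where $m\ge2$. Put $\omega_j:=\nabla f_1\wedge\dots\wedge\nabla f_j$. Its coordinates are the $j\times j$ minors of the first $j$ rows of $Df$, so $\deg\omega_j\le jm$. Our only assumption is that the constraints are independent, meaning $\omega_k\not\equiv0$. Let $\Pi(x)$ be the orthogonal projector onto $\ker Df(x)$, and let $N(x):=I-\Pi(x)$.

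Suppose $\omega_k(x_0)\ne0$. \emph{Adapted coordinates} at $x_0$ are orthonormal coordinates $(u,v)$, with $v$ along $\ker Df(x_0)$, in which $f_1$ is rescaled so that $\omega_k(x_0)=e_1\wedge\dots\wedge e_k$. Set
\begin{equation}\label{eq:cramer}
J:=\det D_uf,\qquad K:=\operatorname{adj}(D_uf)\,D_vf,\qquad\text{so that}\qquad D_uf\,K=J\,D_vf .
\end{equation}
By Cramer's rule, $J$ and the entries of $K$ are, up to sign, distinct coordinates of $\omega_k$. Hence if $\|\omega_k(x)-\omega_k(x_0)\|\le\theta\|\omega_k(x_0)\|$ with $\theta\le\frac12$, then $\ker Df(x)$ is the graph of $-K/J$, and
\begin{equation}\label{eq:angle}
\|K/J\|\le2\theta,\qquad\|\Pi(x)-\Pi(x_0)\|\le3\theta .
\end{equation}
The second bound holds because the singular values of $K/J$ are the tangents of the principal angles.

\subsection{Marginalization and conditioning onto level sets}
Fix $\mu_0\in\R^n$, $\Gamma\succ0$ and $\sigma\in(0,\frac12]$. The belief is $\calN(\mu,\Sigma)$, where
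\begin{equation}\label{eq:model}
\mu\sim\calN\big(\mu_0,(1-\sigma^2)\Gamma\big),\qquad\Sigma:=\sigma^2\Gamma .
\end{equation}
Given $\mu$, the true state $X$ and an auxiliary point $\xi$ are independent draws from the belief. We observe $y:=f(X)$. This variable has a density, so by Sard's theorem it is almost surely a regular value, and $\calM_y:=f^{-1}(y)$ is a manifold. The exact laws are:
\begin{itemize}[leftmargin=*,nosep]
\item the Bayesian conditional $\Pc:=\calL(X\mid\mu,y)$;
\item the surface-measure conditional $P_{\mathrm{surf}}$ of~\cite{seo}, which restricts the belief density to $\calM_y$ and satisfies $dP_{\mathrm{surf}}\propto\|\omega_k\|\,d\Pc$ by the coarea formula;
\item the marginal $P_{\mathrm{marg}}:=g_\#\calN(\mu,\Sigma)$, where $g$ is a measurable nearest-point map onto $\calM_y$.
\end{itemize}
Nearest points and $W_2$ refer to the Mahalanobis norm $\|\Sigma^{-1/2}\cdot\|$.

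\begin{remark}[Scope of the model]\label{rem:scope}
All bounds are uniform in $\mu_0$. They therefore hold when $\mu_0$ is independently random with any law, and in particular whenever $\mu$ is Gaussian with covariance at least $\sigma^{-2}\Sigma$. A measurement $F(x)+w$ with Gaussian noise is covered by adjoining $w$ to the state, since randomizing the mean of $w$ only shifts $y$ by a known amount.
\end{remark}

\subsection{Tangent covariance and normalization}
Linearizing at $x$ gives the covariance of~\cite{guo},
\[
\Sigma_x:=\Sigma-\Sigma Df(x)^\top\big(Df(x)\Sigma Df(x)^\top\big)^{-1}Df(x)\Sigma .
\]
An affine change of variables preserves degrees, so from now on $\mu_0=0$ and $\Gamma=I$. The only trace of this change is that the weight defining $P_{\mathrm{surf}}$ becomes $\|\omega_k\|_*$ for some fixed Euclidean norm $\|\cdot\|_*$. We then have
\[
X=\mu+\sigma Z,\qquad\xi=\mu+\sigma Z',\qquad\Sigma_x=\sigma^2\Pi(x),
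\]
where $\mu,Z,Z'$ are independent and each of $X,\xi,Z,Z'$ has law $\gamma_n$. We call $z=(x-\mu)/\sigma$ \emph{belief units} and write $\Pi_\xi:=\Pi(\xi)$.

\section{$W_2$ stability for arbitrary polynomial systems}\label{sec:w2}
Let $V:=\Pi_\xi Z$ and $\bar X:=\E[X\mid\mu,y]$. The tangential error and the full error, both in belief units, are
\[
\mathcal T(\sigma):=\E\,W_2^2\big(\calL(V\mid\mu,\xi,y),\,\calN(0,\Pi_\xi)\big),\qquad
\mathcal E(\sigma):=\E\,W_2^2\big(\Pc,\,\calN(\bar X,\Sigma_\xi)\big).
\]
Since $k$ linear constraints remove $k$ units of variance, the natural relative error is $\mathcal E/k$.

\begin{theorem}[Size-free $W_2$ stability]\label{thm:w2}
For every $n$, $k$ and $f$,
\begin{equation}\label{eq:main}
\mathcal T(\sigma)\le160\,km\sigma\quad(\sigma\le1/m),\qquad\text{and}\qquad
\int_0^{1/m}\mathcal E(\sigma)\,\frac{d\sigma}{\sigma}\le C\,k\log m .
\end{equation}
\end{theorem}

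\begin{remark}[Optimality]
Since $\mathcal E\le2n$, the integral over $(0,\frac12]$ is at most $Cn\log m$. Proposition~\ref{prop:lower} shows that this order is attained, and that the integral in~\eqref{eq:main} can be as large as $ck$.
\end{remark}

The obstacle is that $\Pi$ can turn arbitrarily fast near singularities, and a large system may be close to many of them at once. We replace $\Pi$ by a smooth matrix field that remains exactly tangent. The construction counts polynomial tangent fields, in the style of Bergman-kernel density arguments in complex geometry.

\begin{lemma}[Smooth minorant of the tangent projector]\label{lem:soft}
For $\sigma\le1/m$ there is a smooth field $A$ of symmetric matrices on $\R^n$ such that
\[
0\preceq A\preceq\Pi,\qquad\sigma^2\|DA\|^2\le4\tr(\Pi-A),\qquad\beta:=\E\tr(\Pi-A)(X)\le2km\sigma .
\]
\end{lemma}

\begin{proof}
Put $t:=e^{-\sigma}$, $\ell:=(1-t)/\sqrt t\ge\sigma$ and $\nu:=\calN(0,\frac{1-t}{1+t}I)$. Let $\mathcal P_j\subset L^2(\nu)$ consist of the polynomials of degree at most $j$, with reproducing kernel $\kappa_j$. Mehler's formula gives
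\[
\kappa(x,x'):=(1-t)\sum_{j\ge0}t^j\kappa_j(x,x')
=(1-t^2)^{-n/2}\exp\frac{2t\langle x,x'\rangle-t^2\|x\|^2-t^2\|x'\|^2}{2(1-t)^2}.
\]
Consequently
\begin{equation}\label{eq:mehler}
\kappa(x,x)\,d\nu=(1-t)^{-n}d\gamma_n,\qquad
\frac{\kappa(x,x')}{\sqrt{\kappa(x,x)\kappa(x',x')}}=e^{-\|x-x'\|^2/(2\ell^2)} .
\end{equation}

Let $\mathcal V_j:=\{v\in\mathcal P_j^n:Df\,v\equiv0\}$. Take an orthonormal basis of $\mathcal V_j$ and multiply its elements by $((1-t)t^j/\kappa(x,x))^{1/2}$. List the resulting fields, over all $j$, as $v_1,v_2,\dots$. Treat the orthogonal complements of $\mathcal V_j$ in $\mathcal P_j^n$ in the same way to get $v_1',v_2',\dots$. Then
\begin{equation}\label{eq:frame}
\sum_iv_i(x)v_i(x')^\top+\sum_iv_i'(x)v_i'(x')^\top=e^{-\|x-x'\|^2/(2\ell^2)}I .
\end{equation}
The Mehler series converges locally uniformly for complex arguments, so by Cauchy--Schwarz both sums may be differentiated termwise. Define $A:=\sum_iv_iv_i^\top$. Its range lies in $\ker Df$, and $A\preceq I$ by~\eqref{eq:frame}. Thus $0\preceq A\preceq\Pi$.

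For the derivative, stack $w_i:=(v_i,\ell\partial_1v_i,\dots,\ell\partial_nv_i)$ and put $M:=\sum_iw_iw_i^\top$. Differentiating~\eqref{eq:frame} at $x=x'$ shows that $M$ and its primed analogue add up to the identity. Hence $M^2\preceq M$. With $C_l:=\sum_iv_i\,\partial_lv_i^\top$, the upper left block of this inequality reads
\[
A^2+\ell^2\sum_lC_lC_l^\top\preceq A .
\]
Since $\partial_lA=C_l+C_l^\top$, we get $\ell^2\|DA\|^2\le4\tr(A-A^2)\le4\tr(\Pi-A)$.

Finally, let $d_j:=\dim\mathcal P_j$, so that $\sum_jt^jd_j=(1-t)^{-n-1}$. The space $\mathcal V_j$ is the kernel of a linear map $\mathcal P_j^n\to\mathcal P_{j+m-1}^k$. By~\eqref{eq:mehler},
\[
\E\tr A(X)=(1-t)^{n+1}\sum_jt^j\dim\mathcal V_j
\ge(1-t)^{n+1}\sum_jt^j(nd_j-kd_{j+m-1})\ge n-kt^{1-m}.
\]
As $\tr\Pi=n-k$ almost everywhere, $\beta\le k(e^{m\sigma}-1)\le2km\sigma$.
\end{proof}

The normal directions are controlled by the differential entropy $h(y\mid\mu)$. The next proof extends Kane's random circles~\cite{kane11} to random $k$-spheres.

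\begin{lemma}[Entropy of the constraint values]\label{lem:entropy}
The quantity $H(\sigma):=h(y\mid\mu)-k\log\sigma-\E\log\|\omega_k(X)\|$ is finite and satisfies
\[
H(\sigma)\ge-Ck\log m,\qquad\limsup_{\sigma\to0}H(\sigma)\le k\log(2\pi).
\]
\end{lemma}

\begin{proof}
We have $H<\infty$ by (F3) and because $y$ has finite variance. For the lower bound, write $Z=\mathbf Zs$, where $\mathbf Z$ is an $n\times(k+1)$ standard Gaussian matrix and $s$ is independent and uniform on $S^k$. Let $\mathcal J$ be the absolute Jacobian of $s\mapsto f(\mu+\sigma\mathbf Zs)$ on $S^k$. Given $(\mu,s,Z)$, the restriction of $\mathbf Z$ to $s^\perp$ is standard Gaussian. Thus $\mathcal J$ has the law of $\sigma^k\|\omega_k(X)\|\prod_{j\le k}\chi_j$, with independent chi variables $\chi_j$.

In particular $\mathcal J>0$ almost surely, so $y$ has a density $p$ given $(\mu,\mathbf Z)$. The area formula and B\'ezout's bound give $|S^k|\,\E[p(y)\mathcal J]\le2m^k$. By Jensen's inequality,
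\[
h(y\mid\mu)\ge-\E\log p(y)\ge\E\log\mathcal J+\log|S^k|-\log(2m^k).
\]
The lower bound follows from $\E\log\chi_j\ge\frac12\log j-C$, $k!\ge(k/e)^k$ and $|S^k|\ge(2/\sqrt k)^k$.

For the limit, put $u:=\sigma^{-1}(Df(\mu)Df(\mu)^\top)^{-1/2}(y-f(\mu))$. Changing variables and comparing with a product of Cauchy densities gives
\[
h(y\mid\mu)\le k\log\sigma+\E\log\|\omega_k(\mu)\|+\sum_{i\le k}\E\log\big(\pi(1+u_i^2)\big).
\]
As $\sigma\to0$, the law of $u$ tends to $\gamma_k$. Moreover $\|u\|\le q(\mu,Z)/\|\omega_k(\mu)\|$ for a polynomial $q$ independent of $\sigma$. The density of $\mu$ tends to that of $\gamma_n$ and is at most $2^n$ times it. By (F3) all the logarithms are uniformly integrable, so we may pass to the limit. Finally, $\E\log(1+Z_1^2)\le\log2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:w2}]
Let $\sigma\le1/m$, take $A$ from Lemma~\ref{lem:soft}, and put $\Delta(z):=A(\mu+\sigma z)-\Pi_\xi$. The Poincar\'e inequality in~\eqref{eq:gauss} gives $\E\|A(X)-A(\xi)\|^2\le2\sigma^2\E\|DA(X)\|^2\le8\beta$. Also $\|\Pi-A\|^2\le\tr(\Pi-A)$. Let $r$ be the vector obtained by applying $\delta$ to each column of $\Delta$. Evaluating at $Z$ and using~\eqref{eq:gauss} again,
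\begin{equation}\label{eq:Delta}
\E\|\Delta\|^2\le18\beta,\qquad\E\|r\|^2\le22\beta,\qquad\E\|\Pi(X)-\Pi_\xi\|^2\le38\beta .
\end{equation}

\emph{Tangent directions.} We use the Stein-kernel interpolation of~\cite{lnp,bonis}. Let $\E'$ denote expectation given $(\mu,\xi,y)$. Let $G\sim\calN(0,\Pi_\xi)$ be conditionally independent of $Z$, and put $V_\alpha:=V\cos\alpha+G\sin\alpha$. Take a test function $\phi$ on $\ran\Pi_\xi$.

Because $A\nabla(\psi\circ f)=0$ for every test function $\psi$, integration by parts along the columns of $A$ remains valid after conditioning on $y$. This and integration by parts in $G$ give
\begin{align*}
\E'\langle V+r,\nabla\phi(V_\alpha)\rangle&=\cos\alpha\;\E'\langle\Pi_\xi+\Delta,\nabla^2\phi(V_\alpha)\rangle,\\
\E'\langle G+\Delta G,\nabla\phi(V_\alpha)\rangle&=\sin\alpha\;\E'\langle\Pi_\xi+\Delta,\nabla^2\phi(V_\alpha)\rangle .
\end{align*}
By separability these hold almost surely for all $\phi$ and $\alpha$ at once. Eliminating the right-hand sides,
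\[
\frac{d}{d\alpha}\E'\phi(V_\alpha)=\E'\big\langle r\sin\alpha-\Delta G\cos\alpha,\,\nabla\phi(V_\alpha)\big\rangle .
\]
This is a continuity equation, whose velocity is the tangential part of the conditional expectation of $r\sin\alpha-\Delta G\cos\alpha$ given $V_\alpha$. By (F1) on $[0,\pi/2]$, the conditional laws of $V$ and $G$ are at distance at most $(\E'\|r\|^2)^{1/2}+(\E'\|\Delta\|^2)^{1/2}$. Hence $\mathcal T\le80\beta\le160km\sigma$.

\emph{All directions.} Let $e(\sigma):=\sigma^{-2}\E\|X-\bar X\|^2$ and $b:=\E\|\E'V\|^2$. The mean conditional variance of $V$ is $n-k-b$, so the normal directions contribute $e-(n-k)+b$ to $\mathcal E$. Centering lowers the tangential contribution from $\mathcal T$ to $\mathcal T-b$. Therefore
\begin{equation}\label{eq:identity}
\mathcal E(\sigma)=e(\sigma)-(n-k)+\mathcal T(\sigma).
\end{equation}
Observing $\mu$ is equivalent to observing $X$ through the channel in (F2) with $s=\sigma^{-2}-1$. Since $y$ is a function of $X$,
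\[
I(X;\mu\mid y)=n\log\frac1\sigma-h(y)+h(y\mid\mu)=(n-k)\log\frac1\sigma+H(\sigma)+\text{const},
\]
where the constant does not depend on $\sigma$. Applying (F2) conditionally on $y$ yields
\[
\int_\tau^{1/m}\big(e(\sigma)-(n-k)\big)\frac{d\sigma}{\sigma}=H(\tau)-H(1/m).
\]
Add $\int_\tau^{1/m}\mathcal T\,d\sigma/\sigma\le160k$, use~\eqref{eq:identity} and Lemma~\ref{lem:entropy}, and let $\tau\to0$.
\end{proof}

\paragraph{Interpretation}
The scales $\sigma\le1/m$ with $\mathcal E(\sigma)>\varepsilon k$ have total logarithmic length at most $C\varepsilon^{-1}\log m$. Coupling and ill-conditioning may move these scales, but cannot make them more numerous. The estimate resembles the square-function bounds of Jones~\cite{jones} and their $W_2$ form due to Tolsa~\cite{tolsa}, here with constants independent of dimension.

\section{Total-variation stability and typical reach}\label{sec:tv}
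We now bound the error at each individual scale, for a surrogate that does not require $\bar X$.

\paragraph{Retracted surrogate}
For $v\in\ran\Pi_\xi$, let $\mathcal R(y,v)$ be the point of $\calM_y\cap(\mu+\sigma v+\ran N(\xi))$ nearest to $\mu$. If there is no unique such point, it is a failure symbol. This is an orthographic retraction~\cite{am}, which in the original coordinates moves along the columns of the Kalman gain. Define $\widehat P:=\mathcal R(y,\cdot)_\#\calN(0,\Pi_\xi)$.

\begin{theorem}[One chart suffices]\label{thm:tv}
For $P\in\{\Pc,P_{\mathrm{surf}}\}$,
\[
\E\,\TV(P,\widehat P)\le C\,k^{5/2}m\,\sigma\log(1/\sigma).
\]
\end{theorem}

The local reach $\rho(x)$ is the Euclidean distance from $x$ to the set of points that have more than one nearest point on $\calM_{f(x)}$.

\begin{theorem}[Reach at a typical point]\label{thm:reach}
For $X\sim\gamma_n$ and $r>0$, we have $\Prob(\rho(X)<r)\le Ck^2mr$. For quadratic constraints the bound improves to $Ckr$.
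\end{theorem}

Call a polynomial map $p$ \emph{$\theta$-steady} on $B(x_0,r)$ if $p(x_0)\neq0$ and $\|Dp\|\le\theta\|p(x_0)\|/r$ on that ball. Part (i) below, with quadratic dependence on the degree, is due to Kane~\cite{kane14} and, for vector values, to Kelley and Meka~\cite{km}. We obtain linear dependence from Kolmogorov's weak-type argument for conjugate functions.

\begin{lemma}[Slow variation]\label{lem:slow}
Let $p$ be a nonzero polynomial map into a Euclidean space, and let $W\sim\gamma_n$.
\begin{enumerate}[label=(\roman*),nosep]
\item $\Prob(\|Dp(W)\|>t\|p(W)\|)\le C\deg p/t$ for all $t>0$.
\item For $\theta\in(0,1]$, $p$ is $\theta$-steady on $B(W,r)$ except with probability $Cr\deg p/\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $d:=\deg p\ge1$. A nonzero real trigonometric polynomial $q$ of degree at most $d$ satisfies $|q(\alpha)|=a\prod_{j\le2d}|1-b_je^{i\alpha}|$ with $|b_j|\le1$. Hence $q'/q=\frac12\operatorname{Im}F(e^{i\alpha})$, where $F(w):=\sum_j\frac{1+b_jw}{1-b_jw}$ has positive real part in the disc and $F(0)=2d$. The bounded harmonic function $\operatorname{Re}\frac{2F}{F+2t}$ is nonnegative, and is at least $1$ where $|F|\ge2t$. By the mean value property, $|q'|>t|q|$ on at most a fraction $2d/t$ of the circle.

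Apply this to $q(\alpha)=\langle G,p(W\cos\alpha+W'\sin\alpha)\rangle$, with independent standard Gaussians $G$ and $W'$. Rotation invariance gives
\[
\Prob\big(|\langle G,Dp(W)W'\rangle|>t|\langle G,p(W)\rangle|\big)\le2d/t .
\]
Given $W$, the variable $\langle G,Dp\,W'\rangle$ has second moment $\|Dp\|^2$ and fourth moment at most $9\|Dp\|^4$. By Paley--Zygmund, its modulus is at least $\|Dp\|/2$ with probability at least $1/16$. Also $|\langle G,p\rangle|>3\|p\|$ has probability below $0.003$. Thus $\Prob(\|Dp\|>6t\|p\|)\le34d/t$.

(ii) Apply (i) to $\mathbf p:=(r^lD^lp/\sqrt{l!})_{0\le l\le d}$. With $a_l:=r^{2l}\|D^lp(W)\|^2/l!$, we have $\|\mathbf p(W)\|^2=\sum a_l$ and $r^2\|D\mathbf p(W)\|^2=\sum la_l$. Except with the stated probability, $\sum la_l\le\frac14\theta^2\sum a_l$, and hence $\sum la_l\le\theta^2a_0/3$. Taylor's formula then gives, on $B(W,r)$,
\[
r\|Dp\|\le\sum_{l\ge1}\sqrt{\frac{la_l}{(l-1)!}}\le\Big(e\sum_lla_l\Big)^{1/2}\le\theta\|p(W)\|.\qedhere
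\]
\end{proof}

Steadiness of $\omega_k$ makes each sheet of a level set flat, but does not by itself exclude nearby parallel sheets. We exclude them by using all of $\omega_1,\dots,\omega_k$, in an induction modelled on Khovanskii's use of Rolle's theorem~\cite{khov}.

\begin{lemma}[A single flat sheet]\label{lem:sheet}
Let $\theta\le1/10$, $p\in B(x_0,r)$ and $T:=\ker Df(x_0)$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $\omega_k$ is $\theta$-steady on $B(x_0,5r)$, there is a smooth $2\theta$-Lipschitz map $\phi:T\cap B(0,3r)\to T^\perp$ with $\phi(0)=0$ and $f(p+v+\phi(v))=f(p)$.
\item If all of $\omega_1,\dots,\omega_k$ are $\theta$-steady there, this graph contains every $p'\in B(x_0,r)$ with $f(p')=f(p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) In adapted coordinates at $x_0$, solve $\dot u=-(K/J)(p+tv+u)\,v$ with $u(0)=0$. By~\eqref{eq:angle}, $\|u\|\le6\theta r$, so the solution stays inside $B(x_0,5r)$ up to $t=1$. The map $f$ is constant along it. Put $\phi(v):=u(1)$. Differentiating $f(p+v+\phi(v))=f(p)$ gives $D\phi=-K/J$, which proves (i). By uniqueness for ordinary differential equations, every smooth path that starts at $p$ and stays in the level set and in $B(p,3r)$ remains on the graph.

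(ii) Let $T_j$, $\phi_j$ and the graph $\Lambda_j$ be given by (i) for $(f_1,\dots,f_j)$, with $T_0=\R^n$ and $\Lambda_0=B(p,3r)\ni p'$. Suppose $p'\in\Lambda_{j-1}$. Let $v$ be the projection of $p'-p$ onto $T_j$, so that $\|v\|\le2r$, and put $p'':=p+v+\phi_j(v)$. The path $p+tv+\phi_j(tv)$ stays in $B(p,3r)$ and preserves $f_1,\dots,f_{j-1}$. Hence $p''\in\Lambda_{j-1}$.

Thus $p'$ and $p''$ lie over two points of $T_{j-1}$ whose difference is orthogonal to $T_j$. If these points differ, lift the segment between them to $\Lambda_{j-1}$. The velocity of the lift is nonzero and orthogonal to $T_j$. Since $f_j(p')=f_j(p'')$, Rolle's theorem gives a point where this velocity lies in $\ker D(f_1,\dots,f_j)$. That kernel is a graph over $T_j$, which is a contradiction. So $p'=p''\in\Lambda_j$, and the induction continues.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reach}]
Take $\theta=1/10$ and $R=2r$. By Lemma~\ref{lem:slow}, all $\omega_j$ are $\theta$-steady on $B(X,5R)$ except with probability $Ck^2mr$. On this event, suppose that a point $q$ with $\|q-X\|<r$ has nearest points $p\ne p'$ on $\calM_y$. Both lie in $B(X,R)$, and $q-p$ is normal at $p$. Hence
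\[
\|p'-p\|^2=2\langle q-p,p'-p\rangle\le R\,\|N(p)(p'-p)\|.
\]
Lemma~\ref{lem:sheet} joins $p$ to $p'$ in $\calM_y\cap B(X,5R)$ by a path $\zeta$ of length $l\le1.2\|p'-p\|$. Along it, $\|\omega_k(\zeta)-\omega_k(p)\|\le\theta l\|\omega_k(p)\|/(4R)$. By~\eqref{eq:angle},
\[
\|N(p)(p'-p)\|=\Big\|\int\big(N(p)-N(\zeta)\big)\dot\zeta\,\Big\|\le\frac{3\theta l^2}{4R}<\frac{\|p'-p\|^2}{R},
\]
a contradiction. If $m=2$, then $Df(\frac{p+p'}2)(p'-p)=f(p')-f(p)=0$. Comparing $N(p)$ with $N(\frac{p+p'}2)$ then gives the same estimate using only $\omega_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
We may assume $\sigma\le1/m$. Define
\[
\eta^2:=\frac{\E\big[\|\omega_k(X)-\omega_k(\xi)\|^2+\sigma^2\|D\omega_k(X)\|^2\,\big|\,\mu,\xi\big]}{\|\omega_k(\xi)\|^2},\qquad
\lambda^2:=\frac{\sigma^2\,\E[\|D\omega_k(X)\|^2\mid\mu]}{\E[\|\omega_k(X)\|^2\mid\mu]} .
\]

\emph{Size of $\eta$.} The map $\mu\mapsto\omega_k(\mu+\sigma\,\cdot)$ is a polynomial of degree at most $km$ with values in a finite-dimensional subspace of $L^2(\gamma_n)$. Lemma~\ref{lem:slow}(i) therefore gives $\Prob(\lambda>t)\le Ckm\sigma/t$.

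Fix $\mu$ with $\lambda\le\frac12$ and normalize $\E[\|\omega_k(X)\|^2\mid\mu]=1$. By~\eqref{eq:gauss}, $\omega_k(X)$ has variance at most $\lambda^2$, so its mean has norm at least $\sqrt3/2$. Let $a$ be the distance of $\omega_k(\xi)$ from that mean. Then $\E[a\mid\mu]\le\lambda$, and $\eta\le2a+3\lambda$ whenever $a\le\frac13$. Thus $\E[\min(1,\eta)\mid\mu]\le\min(1,6\lambda)$, which is trivially true for $\lambda>\frac12$ as well. Integrating the tail of $\lambda$,
\begin{equation}\label{eq:eta}
\E\min(1,\eta)\le Ckm\sigma\log(1/\sigma).
\end{equation}

\emph{The tangent coordinate is almost independent of $y$.} Fix $(\mu,\xi)$ and write $Z=(U,V)$ in belief units adapted at $\xi$. Let $G$ be an independent copy of $V$, and put $V_\alpha:=V\cos\alpha+G\sin\alpha$. For a test function $\psi$ with $|\psi|\le1$, let $\Psi(\alpha):=\E[J\,\psi(f,V)]$, where $J$ and $f$ are evaluated at $(U,V_\alpha)$. By~\eqref{eq:cramer} and integration by parts in $u$,
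\[
\Psi'(\alpha)=\E\Big[\psi(f,V)\big(\langle\nabla_vJ,\dot V_\alpha\rangle+\delta_u(K\dot V_\alpha)\big)\Big].
\]
Here $\dot V_\alpha$ is standard Gaussian and independent of $(U,V_\alpha)$, so~\eqref{eq:gauss} gives $|\Psi'|\le2\eta$. Removing $J$ at $\alpha=0$ and at $\alpha=\pi/2$ costs at most $\eta$ each. Hence
\begin{equation}\label{eq:indep}
\TV\big(\calL(y,V),\calL(y,G)\big)\le\tfrac12(\pi+2)\eta\le3\eta .
\end{equation}

\emph{The retraction recovers $X$.} Put $r_0:=\sqrt k+\sqrt{2\log(1/\sigma)}$. Consider the event that $\|U\|\le r_0$, that $\|\Pi(X)-\Pi_\xi\|\le\frac12$, and that all $\omega_j$ are $\frac1{10}$-steady on $B(X,10\sigma r_0)$. By Gaussian concentration, \eqref{eq:Delta} and Lemma~\ref{lem:slow}, it fails with probability at most $Ck^2m\sigma r_0$.

On this event, let $x'$ be a point of $\calM_y\cap(\mu+\sigma V+\ran N(\xi))$ that is no farther from $\mu$ than $X$ is. Then $w:=x'-X$ has norm at most $2\sigma r_0$, and Lemma~\ref{lem:sheet} gives $\|N(X)w\|\le\|w\|/5$. But $w\in\ran N(\xi)$ gives $\|N(X)w\|\ge\|w\|/2$. So $w=0$, which means $\mathcal R(y,V)=X$.

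Given $(\mu,\xi)$, the mean of $\TV(\Pc,\widehat P)$ is the total-variation distance between $(y,X)$ and $(y,\mathcal R(y,G))$. The preceding paragraph, \eqref{eq:eta} and~\eqref{eq:indep} therefore prove the claim for $\Pc$.

\emph{Surface measure.} Reweighting a law by $\varrho\ge0$ and normalizing moves it by at most $\E|\varrho-1|$ in total variation. Take $\varrho=\|\omega_k(X)\|_*/\|\omega_k(\xi)\|_*$ and apply~\eqref{eq:eta}, whose proof is valid for any Euclidean norm on the values of $\omega_k$.
\end{proof}

\section{Horizon-free $W_2$ stability on factor graphs}\label{sec:graph}
We now analyze the Gaussian used in practice. Let $\tilde\mu:=g(\mu)$ be a global constrained least-squares solution, and let $Q:=\calN(\tilde\mu,\Sigma_{\tilde\mu})$.

\paragraph{Separator assumption}
Partition the original variables into blocks of size at most $L$, such that $\Gamma$ is block diagonal. Call a constraint \emph{crossing} if it involves more than one block. Assume that the set $S$ of variables that occur in crossing constraints satisfies $|S|\le\varepsilon n$.

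\begin{theorem}[Per-variable stability at every scale]\label{thm:graph}
For each $P\in\{Q,\ g_\#Q,\ P_{\mathrm{marg}}\}$,
\[
\frac1n\,\E\,W_2^2(\Pc,P)\le C\Big(\varepsilon+(L^3m\sigma)^{1/5}\Big).
\]
\end{theorem}

\begin{proof}
Normalize $\Gamma$ blockwise and work in belief units, so that $\mu$, $X$, $\xi$ become $0$, $Z$, $Z'$. Because $Z$ lies on the level set,
\begin{equation}\label{eq:near}
\|g(w)-w\|\le\|Z-w\|,\qquad\|g(w)-Z\|\le2\|Z-w\|.
\end{equation}
All the laws thus have mean second moment $O(n)$, so we may assume $\theta:=(L^3m\sigma)^{1/4}\le1/10$. Put $\Theta:=n(\varepsilon+\theta\sqrt{\log(1/\theta)})$. It suffices to construct couplings of mean squared cost $C\Theta$.

\emph{Two block systems.} Let $f_b$ consist of the constraints inside block $b$. Let $f_b^+$ consist of $f_b$ and the variables of $S$ in that block. Then $f$ is a function of $(f_b^+)_b$. Let $\omega_b^+$ be the wedge of a maximal independent subfamily of $f_b^+$. Wherever $\omega_b^+\neq0$, the remaining gradients lie in the span of that subfamily.

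Let $N^-$ and $N^+$ be the block-diagonal projectors onto the spans of the gradients of $(f_b)_b$ and $(f_b^+)_b$ at $\xi$. There are at most $|S|$ crossing constraints, since they are independent and involve only $S$. Hence $\ran N^-$ has codimension at most $|S|$ in each of $\ran N(\xi)$ and $\ran N^+$.

Take the optimal conditional couplings that define $\mathcal T$, and add an independent normal component. This gives $G\sim\gamma_n$, independent of $(\mu,\xi,y)$, with $\E\|\Pi_\xi(Z-G)\|^2=\mathcal T$. By Theorem~\ref{thm:w2},
\begin{equation}\label{eq:tan}
\E\|(I-N^-)(Z-G)\|^2\le160km\sigma+4|S|\le C\Theta .
\end{equation}

\emph{Good blocks.} Fix $w\in\{0,G\}$, and put $q:=g(w)$, $d:=Z-w$ and $R:=\sqrt L/\theta$. Call $b$ good if $Z_b,w_b,q_b\in B(Z_b',R)$, and if $\omega_b^+$ and all the successive wedges of $f_b$ are $\theta$-steady on $B(Z_b',5R)$. Let $\mathcal I$ be the set of variables in the other blocks. By Markov's inequality and Lemma~\ref{lem:slow},
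\[
\E|\mathcal I|\le Cn\big(L/R^2+L^2m\sigma R/\theta\big)\le Cn\theta^2 .
\]
Use $\|Z_{\mathcal I}\|^2\le t|\mathcal I|+\sum_i(Z_i^2-t)_+$ with $t=8\log(1/\theta)$, and the same inequality for $G$. This gives $\E\|d_{\mathcal I}\|^2\le Cn\theta^2\log(1/\theta)$.

\emph{The nearest point.} In each good block, apply Lemma~\ref{lem:sheet}(i) to the chosen subfamily of $f_b^+$, with $p=Z_b$ and $v=-((I-N^+)d)_b$. This moves $Z_b$ without changing $f_b^+$. Leave the other blocks fixed. The result lies on the level set, so
\[
\|q-w\|^2\le\|N^+d\|^2+5\theta\|d\|^2+\|d_{\mathcal I}\|^2 .
\]
Next, $f_b(q_b)=f_b(Z_b)$, so Lemma~\ref{lem:sheet}(ii) gives $\|(N^-(q-Z))_b\|\le2\theta\|q_b-Z_b\|$ in good blocks. With~\eqref{eq:near}, this yields $|\langle q-Z,N^-d\rangle|\le2\|d\|(2\theta\|d\|+\|d_{\mathcal I}\|)$. Therefore
\begin{align*}
\|q-w-N^-d\|^2&=\|q-w\|^2-\|N^-d\|^2-2\langle q-Z,N^-d\rangle\\
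&\le\|(N^+-N^-)d\|^2+13\theta\|d\|^2+5\|d\|\,\|d_{\mathcal I}\|.
\end{align*}
The first term has mean at most $4|S|$. By Cauchy--Schwarz,
\begin{equation}\label{eq:proj}
\E\|g(w)-w-N^-(Z-w)\|^2\le C\Theta .
\end{equation}

\emph{Couplings.} For $w=G$, \eqref{eq:tan} and~\eqref{eq:proj} give $\E\|g(G)-Z\|^2\le C\Theta$. This proves the claim for $P_{\mathrm{marg}}$.

Now take $w=0$, so that $q=\tilde\mu$. Let $N^\circ$ project onto the gradients at $\tilde\mu$ of those $f_b$ with $b$ good. Its range has codimension at most $|S|+|\mathcal I|$ in $\ran N(\tilde\mu)$. By~\eqref{eq:angle}, $\|N^\circ-N^-\|^2\le9\theta^2n+|\mathcal I|$. Hence $\E\|N(\tilde\mu)-N^-\|^2\le C\Theta$. Write
\[
Z-\tilde\mu-\Pi(\tilde\mu)G=(N^-Z-\tilde\mu)+(I-N^-)(Z-G)+(N(\tilde\mu)-N^-)G .
\]
Each term has mean square at most $C\Theta$, by~\eqref{eq:proj}, \eqref{eq:tan} and the independence of $G$ from $(\mu,\xi,y)$. This proves the claim for $Q$, and~\eqref{eq:near} transfers it to $g_\#Q$.
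\end{proof}

\paragraph{Trajectory and planar specialization}
Suppose that each time step has $n_0$ variables, noise included, that $\Gamma$ is block diagonal over steps, and that each constraint involves at most two consecutive steps. Blocks of $\lceil(n_0^3m\sigma)^{-1/8}\rceil$ steps give
\[
\frac1n\,\E\,W_2^2(\Pc,P)\le C(n_0^3m\sigma)^{1/8}
\]
for every horizon. No observability or stability of the dynamics is needed. If the steps are replaced by the nodes of a planar graph of bounded degree, separators give $\varepsilon=O(L^{-1/2})$~\cite{lt}. The error is then $O((m\sigma)^{1/11})$, with a constant depending only on $n_0$ and the degree of the graph.

\section{Worked examples}\label{sec:ex}
\subsection{Chebyshev constraints: lower bounds}
\begin{proposition}\label{prop:lower}
Let $n=k$ and $f(x)=(T_m(x_1),\dots,T_m(x_k))$, where $T_m(\cos\phi)=\cos m\phi$. Then $\mathcal E(\sigma)\ge ck\min(1,m\sigma)$. Moreover $\E\TV(\Pc,\widehat P)$ and $\Prob(\rho(X)<\sigma)$ are both at least $c\min(1,km\sigma)$.
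\end{proposition}

\begin{proof}
First let $k=1$ and write $x=\cos\phi$ on $[-1,1]$. Choose at least $c\min(m,1/\sigma)$ multiples $\phi_j$ of $\pi/m$ in $[\pi/4,3\pi/4]$ that are more than $\sigma$ apart. Consider the pairs $(\phi,\mu)$ with $\sigma/4\le|\phi-\phi_j|\le\sigma/2$ and $|\mu-\cos\phi_j|\le\sigma$ for some $j$. This set has area at least $c\sigma\min(1,m\sigma)$, and the joint density on it is at least $c/\sigma$.

The reflections $\phi\mapsto2\phi_j-\phi$ preserve the set, its area measure, $\mu$ and $y$. They move $x$ by between $c\sigma$ and $\sigma$. So on this set $\rho(X)<\sigma$, and any estimator based on $(\mu,y)$ misses $X$ by $c\sigma$ with probability at least $c\min(1,m\sigma)$.

For general $k$ the coordinates are independent, so the conditional variances add and the largest conditional atoms multiply. Since $n=k$, both surrogates are point masses, and the claims follow.
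\end{proof}

Thus Theorem~\ref{thm:tv} is optimal in $m$ and $\sigma$ up to the logarithm, and Theorem~\ref{thm:reach} is optimal for quadratic constraints.

\subsection{A parabola: failure at a fixed mean}
Let $f(x)=x_2+x_1^2$, and fix $\mu=0$ and $\Sigma=\operatorname{diag}(s^2,s^6)$. Every level set has reach $\frac12$, so the ratio of standard deviation to reach tends to zero with $s$. In belief units, $y/s^2=Z_1^2+sZ_2$. The conditional law of $Z_1$ is symmetric, and $a:=\sqrt{y_+}/s$ satisfies $\E(|Z_1|-a)^2\le s$. The conditional law therefore approaches two equal atoms at $\pm a$, which stay a distance $ca$ from every Gaussian. Hence some averaging over $\mu$ is necessary, and large reach alone does not certify conditioning.

\section{Discussion}
\paragraph{A gate without curvature}
The diagnostic of~\cite{seo} compares the belief with the reach. The bounds above compare it with the spread of its own mean (Remark~\ref{rem:scope}). They require only this ratio, the degree and, for Theorem~\ref{thm:tv}, the number of constraints.

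\paragraph{Multi-chart inference}
When a fixed Gaussian $\calN(\mu_0,\Gamma)$ is split into narrow components, \eqref{eq:model} holds by construction. Its exact conditional law is $\E[\Pc\mid y]$. By convexity of total variation, the mixture $\E[\widehat P\mid y]$ obeys the bound of Theorem~\ref{thm:tv}. Theorem~\ref{thm:w2} also provides a component width $\sigma\ge m^{-C/\varepsilon}$ with $\mathcal E(\sigma)\le\varepsilon k$, for any $\varepsilon\le1$ and any system size. We do not claim that the mixture weights are easy to compute.

\paragraph{Limitations}
The bounds are averages over $\mu$ and $y$. They do not certify a prescribed level, such as an exact unit-norm constraint. For general coupling, Theorem~\ref{thm:w2} controls the normal directions at most scales, and it centers the Gaussian at the exact conditional mean. We have not proved that $\mathcal E(\sigma)/k$ is uniformly small at every small scale. The best power of $k$ in Theorem~\ref{thm:tv} lies between $1$ and $5/2$, and the exponents in Section~\ref{sec:graph} are not optimized.

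\section{Conclusion}
For polynomial constraints, the average accuracy of tangent linearization can be bounded without curvature, reach or condition numbers. Counting polynomial tangent fields controls the tangent directions, and B\'ezout's bound limits the total error over all scales. That total grows only linearly with the number of constraints, however they are coupled. On trajectories and planar factor graphs, the Gaussian built at the constrained least-squares solution is accurate per variable at every sufficiently small scale, uniformly in the size of the problem.

\end{document}
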